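# A Short Proof that Sample Similarities Are Asymptotically Unbiased When No Venn Region Is Rare

Claude

*Autonomous unpublished manuscript*

## Abstract

Martínez, Viola and Wang state that the similarity of two filtered hash samples is an asymptotically unbiased estimator of the similarity $\sigma$ of the sampled sets. They bound its variance by $\sigma(1-\sigma)\,\mathcal O(\mathbb E\{1/K\})$, where $K\to\infty$ is the smaller sample size. We give one short proof for their estimator and all nine of their measures, using a maximal Chernoff bound and an elementary inequality for quotients.

Their statement is false if read uniformly over all sets and samples, so we make its conditions explicit. We assume fully random hashing, and that no nonempty region of the Venn diagram is too rare. For the variance bound, the sample sizes must also be independent of the hash order or satisfy a moment condition. The variance bound carries a balance factor for four measures, and Kulczynski 1 requires $\sigma(1+\sigma)^2$ in place of $\sigma(1-\sigma)$. Counterexamples show that the conditions on regions and sizes, and the two corrections, cannot simply be omitted.

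## Introduction

Take from each of two sets $A$ and $B$ its elements of largest hash value. Cut the two samples at a common threshold, and compute the similarity of what remains. Theorem 1 of Martínez, Viola and Wang [9] describes the mean and variance of the result. We ask three questions about its proof:

- Must we determine the distribution of the filtered samples?
- Must we compute higher moments to handle nonlinear measures?
- What happens when the sample sizes depend on the hash values?

The argument outlined in [9], which is our point of comparison, builds a random sample of a set such as $A\cup B$ and finds the mean and variance of a proportion in a sample of random size. It then computes all central moments in order to pass to smooth functions of that proportion. We know of no other proof.

We need none of these steps. If $A\cup B$ is sorted by decreasing hash value, the filtered samples form a prefix of the list. With high probability *all* long prefixes are accurate at once, so it does not matter how the sampler and the filter choose among them.

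The ingredients have a history. Estimating similarity from a prefix of the union is due to Broder [3]. Cutting samples at a common threshold appears in Li and Church [7] and in the theta sketches of Dasgupta et al. [4]. Thorup [11] simplified the analysis of fixed-size samples by reducing a random threshold to events at fixed thresholds. Our Lemma 1 is a standard combination of Hoeffding's comparison theorem [5] with a reverse martingale, for which see Bardenet and Maillard [2]. Shin, Ramdas and Rinaldo [10] bound the risk of a sample mean at an arbitrary random time, using uniform tail bounds and negative moments of the sample size. Our contributions are the reduction of the theorem of [9] to such a bound, and the counterexamples.

## Applications

Let $K$ be the smaller of the two sample sizes. When no region is too rare, in the sense of (H1) below, our asymptotic unbiasedness result asks only that $K\to\infty$ in probability. The further condition (H2), used for the variance, covers every sampling scheme proposed in [9]:

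- Samples of a prescribed size $k$.
- Samples whose size is a function of the size of the set.
- Affirmative Sampling [8], with logarithmic or polynomial growth, started from at least three elements. Here the sizes do depend on the hash order; Proposition 3 verifies the condition.

## A Few Technicalities

Let $A$ and $B$ be finite and nonempty, and let the hash values $h(z)$ be independent and uniform in $[0,1]$. List $A\cup B$ as $z_1,\dots,z_n$ by decreasing hash value. This is a uniformly random order.

The *regions* $A\setminus B$, $B\setminus A$ and $A\cap B$ occupy proportions $a$, $b$ and $c$ of the union. Let $p$ be the smallest *nonzero* one. Put $\alpha=c/(c+a)$ and $\beta=c/(c+b)$. The measures are:

| Measure | Value $\sigma$ |
|---|---|
| Jaccard | $c/(c+d)$ with $d=a+b$ |
| Sørensen-Dice | $c/(c+d)$ with $d=(a+b)/2$ |
| Braun-Blanquet | $c/(c+d)$ with $d=\max(a,b)$ |
| Simpson† | $c/(c+d)$ with $d=\min(a,b)$ |
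| Containment† | $c/(c+d)$ with $d=a$ or $d=b$ |
| Kulczynski 1 | $c/d$ with $d=a+b$ |
| Kulczynski 2† | $(\alpha+\beta)/2$ |
| Cosine† | $\sqrt{\alpha\beta}$ |
| Correlation | $\alpha\beta$ |

The correlation coefficient is named in [9] without a formula; we take it to be the squared cosine. A quotient with zero denominator is given the value $0$. Define

$$
v=\begin{cases}\sigma(1+\sigma)^2&\text{for Kulczynski 1,}\\ \sigma(1-\sigma)&\text{otherwise,}\end{cases}
\qquad
\rho=\begin{cases}n/\min(|A|,|B|)&\text{for the measures marked †,}\\ 1&\text{otherwise,}\end{cases}
$$

and $w=\min(\sigma^2/p,\ \rho v)$. Note that $1\le\rho\le1/p$.

We assume $v>0$. This excludes only extreme values of the measure, which the estimator reproduces exactly whenever its denominators are nonzero. The table then gives $\sigma\ge p^2$ and, except for Kulczynski 1, $1-\sigma\ge p/2$. Hence $w\ge p^3/2$.

A subscript $t$ denotes a quantity computed in the prefix $z_1,\dots,z_t$. We measure the error of that prefix by

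$$
\Delta_t=\max_x\frac{|x_t-x|}{\sqrt x},
$$

where $x$ runs over the proportions of the nonempty regions. If $\Delta_t\le\sqrt p/2$, then $x/2\le x_t\le 3x/2$ for every region.

We use two classical results.

- *Doob's inequality.* A finite nonnegative submartingale with last term $Y$ reaches a level $y>0$ with probability at most $\mathbb E\{Y\}/y$.
- *Hoeffding's comparison* [5, Theorem 4]. For continuous convex $f$, the expectation of $f$ at the sum of $s$ draws from a finite population is no larger without replacement than with replacement.

**Lemma 1 (long prefixes are accurate).** *For $s>0$ and $0<\delta\le\sqrt p/2$,*

$$
\mathbb P\{\Delta_t>\delta\text{ for some }t\ge s\}\le 6e^{-s\delta^2/4}.
$$

*Proof.* We may assume that $s$ is an integer at most $n$. Fix a region of proportion $x>0$. Given $z_{t+1},\dots,z_n$, the element $z_t$ is uniform among those remaining, so $x_{t-1}$ has conditional mean $x_t$. Thus $x_n,x_{n-1},\dots,x_s$ is a martingale. For $|\lambda|\le1$, Hoeffding's comparison gives

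$$
\mathbb E\{e^{\lambda s(x_s-x)}\}\le e^{-\lambda sx}(1-x+xe^\lambda)^s\le e^{sx\lambda^2}.
$$

Apply Doob's inequality to $e^{\lambda s(x_t-x)}$ with $\lambda=\pm\delta/(2\sqrt x)$. Each sign, for each of at most three regions, contributes at most $e^{sx\lambda^2-s|\lambda|\delta\sqrt x}=e^{-s\delta^2/4}$. ∎

**Lemma 2 (accurate prefixes give accurate similarities).** *If $\Delta_t\le\sqrt p/2$, then $(\sigma_t-\sigma)^2\le512\,w\,\Delta_t^2$.*

*Proof.* Write $\delta=\Delta_t$ and $\varepsilon=\delta/\sqrt p\le1/2$. Passing to the prefix multiplies every numerator and denominator in the table by a factor in $[1-\varepsilon,1+\varepsilon]$. So, for all nine measures,

$$
|\sigma_t-\sigma|\le\Big(\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2-1\Big)\sigma\le\frac{16\,\sigma\delta}{\sqrt p}.\tag{1}
$$

This is all we need when $p$ is bounded away from $0$. The rest of the proof supplies the factor $\rho v$ with an absolute constant.

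Every $d$ in the table satisfies $|d_t-d|\le\delta\sqrt{2d}$. For the minimum and maximum, use that both functions $x\pm\delta\sqrt x$ increase on $\{0\}\cup[p,1]$. Therefore

$$
|c_td-cd_t|\le\delta\big(d\sqrt c+c\sqrt{2d}\big)\le2\delta\sqrt{cd(c+d)}.
$$

For Kulczynski 1 we have $c+d=1$, and division by $dd_t\ge d^2/2$ gives $|\sigma_t-\sigma|\le4\delta\sqrt v$. For $r=c/(c+d)$, division by $(c+d)(c_t+d_t)\ge(c+d)^2/2$ gives

$$
|r_t-r|\le4\delta\sqrt{\frac{r(1-r)}{c+d}}.\tag{2}
$$

This settles the first five measures, since $c+d\ge1/2$ for the first three and $c+d\ge1/\rho$ for the next two. Kulczynski 2 follows by concavity of $\sqrt{r(1-r)}$.

Finally, let $\kappa=c/((c+a)(c+b))=c/(c+ab)\le1$. By (2) and $\alpha_t\le3\alpha$,

$$
|\alpha_t\beta_t-\alpha\beta|\le3\alpha|\beta_t-\beta|+\beta|\alpha_t-\alpha|\le16\delta\sqrt{\kappa\,\alpha\beta(1-\alpha\beta)}.
$$

This settles the correlation. For the cosine, divide by $\sigma_t+\sigma\ge\sqrt{\alpha\beta}$, and use $\kappa\le\rho\sigma$ and $1-\sigma^2\le2(1-\sigma)$. ∎

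## Results

As in [9], $\tau_X$ is the least hash value in $X$, and $X^{\ge\tau}=\{z\in X: h(z)\ge\tau\}$. We set $\tau_\emptyset=0$. The samples are nonempty sets $\mathsf S_A=A^{\ge\tau_{\mathsf S_A}}$ and $\mathsf S_B=B^{\ge\tau_{\mathsf S_B}}$, whose sizes may depend on $h$ in any way. The estimator of [9] is

$$
\hat\sigma=\sigma(\mathsf S_A^{\ge\tau},\mathsf S_B^{\ge\tau}),\qquad
\tau=\max(\tau_{\mathsf S_A\setminus\mathsf S_B},\ \tau_{\mathsf S_B\setminus\mathsf S_A},\ \tau_{\mathsf S_A\cap\mathsf S_B}).
$$

Put $K=\min(|\mathsf S_A|,|\mathsf S_B|)$ and $\mu=\sqrt{\mathbb E\{K^{-2}\}}$. Let $k\ge1$ be any deterministic lower bound on $K$; the choice $k=1$ is allowed.

**Theorem 1.** *For each of the nine measures, all sets with $v>0$, and all samples as above,*

$$
\mathbb E\{(\hat\sigma-\sigma)^2\}\le C\,w\,\mu\,\big(1+p^{-8}e^{-pk/192}\big),\tag{3}
$$

*where $C$ is an absolute constant. Consider a sequence of instances in which $K\to\infty$ in probability and*

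> **(H1)** *$p$ is bounded away from $0$, or else $k\to\infty$ and $p\ge1536(\ln k)/k$.*

*Then*

$$
\mathbb E\{\hat\sigma\}\sim\sigma\qquad\text{and}\qquad\mathbb V\{\hat\sigma\}=o(\sigma^2).
$$

*Suppose in addition that*

> **(H2)** *the pair of sample sizes is independent of the order $z_1,\dots,z_n$, or else $\mu=\mathcal O(\mathbb E\{1/K\})$.*

*Then*

$$
\mathbb V\{\hat\sigma\}=v\cdot\mathcal O\big(\rho\,\mathbb E\{1/K\}\big).
$$

The factor $\rho$ is bounded whenever $|A|=\Theta(|B|)$, and in particular whenever $p$ is bounded away from $0$. The conclusions are then those of [9], with the variance factor of Kulczynski 1 corrected. We have not optimized the constants.

*Proof.* Let $R$ be the least positive integer such that $\Delta_t\le\sqrt p/2$ for all $t\ge R$. Since $\Delta_n=0$, we have $R\le n$. By Lemma 1,

$$
\mathbb P\{R\ge s\}\le7e^{-ps/16}\qquad(s>0).\tag{4}
$$

Let $G$ be the event $K>3R$.

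*The filter keeps a long prefix.* Since $\tau\ge\max(\tau_{\mathsf S_A},\tau_{\mathsf S_B})$, the filtered samples are $A^{\ge\tau}$ and $B^{\ge\tau}$. Thus $\hat\sigma=\sigma_T$, where $z_T$ is the last element of one of the three parts $\mathsf S_A\setminus\mathsf S_B$, $\mathsf S_B\setminus\mathsf S_A$, $\mathsf S_A\cap\mathsf S_B$. Within $z_1,\dots,z_K$, these parts coincide with the three regions. Hence, for integers $s<K$,

$$
T>s\quad\text{if every region that occurs in }z_1,\dots,z_s\text{ occurs again in }z_{s+1},\dots,z_K.\tag{5}
$$

On $G$, let $s\ge R$ be the largest integer strictly below $K/3$. Every nonempty region satisfies $sx_s\le3sx/2<Kx/2\le Kx_K$. So (5) gives $T\ge K/3>R$.

*The error on $G$.* For all $u,s>0$,

$$
\mathbb P\{G\text{ and }\Delta_T^2>u\}\le\mathbb P\{K<3s\}+6e^{-su/4}.
$$

For $u\le p/4$ this follows from Lemma 1 and $T\ge K/3$. For larger $u$ the left side is zero, because $T>R$ on $G$. Choose $s=(\mu u)^{-1/2}$ and integrate:

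$$
\mathbb E\{\Delta_T^2\mathbf 1_G\}\le\int_0^\infty\Big(\mathbb P\Big\{\frac9{\mu K^2}>u\Big\}+6e^{-\sqrt{u/\mu}/4}\Big)\,du=9\mu+192\mu.
$$

By Lemma 2, the event $G$ contributes $\mathcal O(w\mu)$ to the mean squared error.

*The error outside $G$.* We always have $|\hat\sigma-\sigma|\le2R/p$. Only Kulczynski 1 needs checking: there $\sigma\le1/p$, while $\sigma_T\le T<R$ if $T<R$, and $\sigma_T\le2/p$ otherwise. Outside $G$ we have $k\le K\le3R$. By Hölder's inequality and (4), the contribution is at most

$$
\mathbb E\Big\{\frac{4R^2}{p^2}\cdot\frac{3R}K\,\mathbf 1_{R\ge k/3}\Big\}
\le\frac{12\mu}{p^2}\,\mathbb E\{R^{12}\}^{1/4}\,\mathbb P\{R\ge k/3\}^{1/4}
=\mathcal O\big(\mu\,p^{-5}e^{-pk/192}\big).
$$

Since $w\ge p^3/2$, this proves (3).

*The limits.* As $K\to\infty$ in probability, $\mu\to0$. Under (H1), the last factor in (3) is bounded and $\mu/p\to0$; in the second alternative, use $1/p\le k$ and $\mu\le1/k$. The mean squared error is therefore $\mathcal O(\sigma^2\mu/p)=o(\sigma^2)$, and it bounds both the squared bias and the variance.

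The mean squared error is also $\mathcal O(\rho v\mu)$, which gives the last claim when $\mu=\mathcal O(\mathbb E\{1/K\})$. If the sizes are independent of the order, apply (3) conditionally on them, so that $\mu$ becomes $1/K$, and average. ∎

The proof of the theorem is now complete. The rest of this section concerns its hypotheses. First, (H1) is unnecessary if we only want the absolute bias and the variance of a bounded measure to vanish.

**Proposition 2.** *For every measure except Kulczynski 1, if $\rho$ is bounded and $K\to\infty$ in probability, then $\mathbb E\{(\hat\sigma-\sigma)^2\}\to0$.*

*Proof.* Let $s<t$. Given that a region occurs in the first $t$ positions, all these occurrences lie in the first $s$ with probability at most $s/t$. By (5), $\mathbb P\{T\le s\}\le\mathbb P\{K<t\}+3s/t$, so $T\to\infty$ in probability. Doob's inequality gives

$$
\mathbb P\Big\{\max_{t\ge s}|x_t-x|>\varepsilon\Big\}\le\frac{\mathbb V\{x_s\}}{\varepsilon^2}\le\frac1{s\varepsilon^2}.
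$$

Hence $x_T-x\to0$ in probability for each region.

The bounded measures without † are continuous on the simplex $a+b+c=1$; for the correlation, use $\alpha\beta\le c$. Those with † are continuous on each compact subset where $c+a$ and $c+b$ are positive. Uniform continuity and bounded convergence finish the proof. ∎

Next we verify (H2) for Affirmative Sampling. The set is read in an order independent of $h$, and the sample starts with the first $k$ distinct elements. A sample of size $s$ grows by one exactly when a new hash value is among the $r(s)$ largest so far. Taking $r(s)=k$ gives logarithmic growth, and taking $r(s)=\lceil\gamma s\rceil$ with fixed $0<\gamma<1$ gives polynomial growth. These size processes are familiar from the hiring problem [6].

**Proposition 3.** *If both samples are produced in this way with $k\ge3$, then $\mu=\mathcal O(\mathbb E\{1/K\})$, with a constant depending only on $\gamma$.*

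*Proof.* It suffices to prove $\mathbb E\{S^{-2}\}=\mathcal O(\mathbb E\{S\}^{-2})$ for each final size $S$. Indeed, $K^{-2}\le|\mathsf S_A|^{-2}+|\mathsf S_B|^{-2}$, and $1/\mathbb E\{S\}\le\mathbb E\{1/K\}$ by Jensen's inequality.

Successive relative ranks are independent and uniform. So the $i$th distinct element enlarges a sample of size $s$ with probability $r(s)/i$.

If $r(s)=k$, then $S$ is a sum of independent Bernoulli variables. Writing $m=\mathbb E\{S\}$, Chernoff's bound gives $\mathbb E\{S^{-2}\}\le4/m^2+e^{-m/8}=\mathcal O(m^{-2})$.

If $r(s)=\lceil\gamma s\rceil$, put $f(s)=1/((s-1)(s-2))$, so that $f(s+1)-f(s)=-2f(s)/s$. Step $i$ multiplies the expectation of $f(s)$ by at most $1-2\gamma/i$, and that of $s+1/\gamma$ by at most $1+\gamma/i$. Since $(1-2y)(1+y)^2\le1$ for $y\ge0$,

$$
\mathbb E\{S^{-2}\}\,\mathbb E\{S\}^2\le f(k)(k+1/\gamma)^2=\mathcal O(1).\qquad∎
$$

Finally, four examples show that the statement in [9] fails without our qualifications. In each of them $k\to\infty$, and each sample is uniformly distributed given its size.

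**Example 1 (rare regions).** Use Jaccard, with $|A|=|B|$, $n\ge6k$, and both samples of size $k$.

Suppose first that $|A\cap B|=1$. If the common element is $z_j$ with $j<k$, then $T=j$ and $\hat\sigma=1/j$. Each position has probability $1/n=\sigma$, so

$$
\frac{\mathbb E\{\hat\sigma\}}{\sigma}\ge1+\frac12+\dots+\frac1{k-1}\to\infty.
$$

More generally, suppose that $c=p\le(\ln k)/(4k)$. With probability at least $p(1-3p)^k\ge p\,k^{-3/4-o(1)}$, the element $z_1$ is common and no other element of $\mathsf S_A$ is. Then $\hat\sigma=1$. Doob's inequality gives $\mathbb P\{\max_tc_t\ge1/2\}\le2p$, so $\mathbb E\{\hat\sigma\}\le1/2+2p$. Thus $\mathbb V\{\hat\sigma\}\ge\sigma k^{-3/4-o(1)}$, which is not $\mathcal O(\sigma/k)$. The threshold $(\ln k)/k$ in (H1) is therefore optimal for the variance bound, up to its constant.

**Example 2 (irregular sizes).** Use Jaccard, with $N$ elements in each region and $\mathsf S_B=B$. Let $F$ be the event that all hash values in $A$ are below $1-10k/N$. Take $|\mathsf S_A|=k$ on $F$, and $\mathsf S_A=A$ otherwise. The event $F$ is independent of the order within $A$, so $\mathsf S_A$ is uniform given its size.

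Since $q=\mathbb P\{F\}\to e^{-20k}$ as $N\to\infty$, we can choose $N>10k$ with $q\ge k/N$. Then $\mathbb E\{1/K\}\le2q/k$.

Independently of $F$, Chebyshev's inequality shows that with probability at least $1/2$, at least $5k$ elements of $B\setminus A$ hash above $1-10k/N$. When both events occur, $\hat\sigma\le1/6$. But $\mathbb E\{\hat\sigma\}\to1/3$ by Theorem 1. Hence $\mathbb V\{\hat\sigma\}=\Omega(q)=\Omega(k\,\mathbb E\{1/K\})$, and (H2) cannot be omitted.

**Example 3 (unbalanced sets).** Take a measure marked † (for containment, take $\alpha$). Fix a rational $a=c=\varepsilon<1/4$, and use samples of size $k$. Choose $n$ so large that the regions of the first $k^2$ elements are within total variation distance $1/k$ of independent draws.

By the law of large numbers, $\mathsf S_B$ ends near position $k/(1-\varepsilon)$, before $\mathsf S_A$ does. With probability tending to $1$, every region occurs in the preceding $\sqrt k$ positions. So $T/k\to1/(1-\varepsilon)$ in probability.

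By Anscombe's theorem [1], the central limit theorem for independent draws remains valid at such a random index. As $\sigma$ is homogeneous of degree zero in $(a,b,c)$, the delta method shows that $\sqrt k(\hat\sigma-\sigma)$ has a normal limit with variance $(1-\varepsilon)\sum_xx(\partial\sigma/\partial x)^2$. For all four measures, $|\partial\sigma/\partial a|\ge\sigma/(8\varepsilon)$ and $\sigma\ge\sqrt\varepsilon/2$. Variance is lower semicontinuous under convergence in distribution, so

$$
\liminf_{k\to\infty}\frac{k\,\mathbb V\{\hat\sigma\}}{\sigma(1-\sigma)}=\Omega(\varepsilon^{-1/2}).
$$

Letting $\varepsilon\to0$ sufficiently slowly preserves (H1). Thus the factor $\rho$ cannot be replaced by a constant.

**Example 4 (Kulczynski 1).** Take $a=b=1/4$, $n\ge4k$, and samples of size $k$. Then $\sigma=1$, so the bound in [9] would force the variance to be zero. But $\hat\sigma=0$ with positive probability, while $\mathbb E\{\hat\sigma\}\to1$. When $\sigma$ stays below a constant less than $1$, our factor $v$ is $\mathcal O(\sigma(1-\sigma))$, and the original form is recovered.

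## Conclusions

Under (H1) and (H2), the theorem of Martínez, Viola and Wang, with the two corrections to its variance factor, follows from three facts. All long prefixes of a random order are accurate, accurate prefixes give accurate similarities, and the filter keeps a long prefix. The distribution of the filtered samples is never needed, so the same proof handles prescribed sizes and sizes that depend on the hash values.

When $p$ is bounded away from $0$, the estimate (1) treats all nine measures together. Any other measure with values in $[0,1]$ that satisfies (1) can be handled in that regime by the same argument.
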